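\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\Pw}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\II}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\Steer}{\textsc{Steer}}
\newcommand{\SteerCat}{\textsc{SteerCat}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Online combinatorial optimization with hidden stochastic\\ decision sets: the price of a single oracle call}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for online combinatorial optimization usually reach their decision set through a linear
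optimization oracle. We study decision sets that are redrawn in every round from an unknown
distribution, under very limited access: the learner submits one weight vector per round, has to play
the action that comes back, and never sees the set. We show that the price of this limitation is
\emph{additive}. With $d$ components, actions of size at most $m$ and an adaptive adversary, our
algorithms attain the minimax rates $O(\sqrt{mdT})$ under \emph{semi-bandit} feedback and
$O(m\sqrt{T\log(ed/m)})$ under \emph{full information}, up to a term polynomial in $d$ and $\log T$.
We also show that the price is \emph{not zero}. Over a polynomially long initial period, every
randomized learner with one call per round has worst-case regret at least of order $T^{3/4}$. The same
holds for polynomially many parallel calls. In particular, no choice of perturbation or loss estimate
makes oracle-based Follow-the-Perturbed-Leader minimax optimal at all horizons.
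\end{abstract}

\section{Introduction}
Consider a navigation service that publishes a weight for every road segment. Each driver has an
origin, a destination and a list of unusable roads, none of which the service knows. The driver takes
the feasible route of smallest weight and reports the delays along it. The service thus faces a random
decision set in every round and interacts with it through one call to an optimization oracle. The same
protocol arises when the set is visible but there is only time to optimize over it once. Can such a
learner do as well as one that knows everything about its decision sets?

Changing decision sets have been studied under the name of \emph{sleeping} experts and
bandits~\cite{KNS}. When both the sets and the losses are adversarial, efficient learning runs into
hardness results~\cite{KS,KLP}. Kanade et al.~\cite{KMB} avoided them by drawing the sets from a fixed
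distribution. Neu and Valko~\cite{NV} carried this model over to combinatorial actions. They combined
Follow-the-Perturbed-Leader (FPL) with an estimator called Counting Asleep Times (CAT), proved a
semi-bandit regret of $\widetilde O((mdT)^{2/3})$, and asked whether the technique could be extended to
give order $\sqrt T$. For $m=1$, this order was reached by Saha et al.~\cite{SGV} and, with nearly
optimal dependence on $d$, by Schneider and Zimmert~\cite{SZ}. General sets are covered by results on
linear contextual bandits and linear MDPs~\cite{LWZ,EMOW,LWZh}. In particular, van Erven et
al.~\cite{EMOW} obtain $\widetilde O(d^2\sqrt T)$ regret from bandit feedback, for action losses in
$[0,1]$, with $\mathrm{poly}(d,T)$ oracle calls on stored decision sets.

Even for a fixed decision set, the two standard methods trade regret against access. Mirror descent
attains the minimax rates~\cite{KWK,ABL}, but it projects onto the convex hull of the set.
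FPL~\cite{KV} chooses its action with one oracle call, but its general bounds are larger by a factor of
about $\sqrt m$, and its semi-bandit version makes further calls to estimate the losses~\cite{NB}. For
special sets, such as all subsets of size $m$, a better perturbation closes the gap~\cite{CLKH}.

In this paper, we ask whether one algorithm can have both the minimax regret and a single oracle call
per round. The answer depends on the horizon. For long horizons it is yes, even when the sets are
stochastic and hidden. Our algorithm \SteerCat{} has semi-bandit regret
\[
 R_T\le 172\sqrt{mdT}+\mathrm{poly}(d,\log T),
\]
and its full-information counterpart \Steer{} is optimal in the same sense
(Theorems~\ref{thm:full} and~\ref{thm:semi}). For short horizons the answer is no. Every one-call
learner exceeds the minimax rate by a factor of order $(mT/d)^{1/4}$ for as long as $mT/d$ is below
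about $m^{2/5}$ (Theorem~\ref{thm:lower}).

Our main technique steers the mean answer of an oracle that cannot be inspected. It builds on several
known ideas. We use the reduction from approachability to online learning~\cite{ABH}, and we bias a
least-squares estimate by the payoff, as in~\cite{Zhang}. Our potential is the variational Gaussian
objective~\cite{CB}. Gaussian smoothing is a standard view of FPL~\cite{ALST}, and adaptive Gaussian
sampling is used in bandit convex optimization~\cite{LG}. The semi-bandit algorithm uses CAT~\cite{NV},
the potential of INF~\cite{AB}, and the device of~\cite{SZ} of drawing half of the plays from a frozen
distribution. The lower bound hides the decision set behind a chain, in the spirit of lower bounds for
parallel convex optimization~\cite{Nem,BJLLS}.

\section{Background}
A decision set is a nonempty set $\Sw\subseteq\{0,1\}^d$ with $\|v\|_1\le m$ for all $v\in\Sw$, where
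$1\le m\le d$. For $w\in\R^d$, the oracle returns $v(\Sw,w)\in\argmin_{v\in\Sw}v^\top w$. Weights may
have either sign, and ties are broken by a fixed rule that is part of the environment.
Figure~\ref{fig:protocol} gives the protocol.

\begin{figure}[h]
\centering
\fbox{\begin{minipage}{.93\textwidth}
\textbf{Parameters:} $d$, $m$ and $T$ (known); a distribution $\Pw$ over decision sets (unknown).\\
\textbf{In each round $t=1,\dots,T$:}
\begin{enumerate}
\item The environment picks $\ell_t\in[0,1]^d$, possibly depending on all earlier rounds.
\item A set $\Sw_t\sim\Pw$ is drawn independently of everything else. It is not revealed.
\item The learner submits $w_t\in\R^d$, sees $V_t=v(\Sw_t,w_t)$, and suffers loss $V_t^\top\ell_t$.
\item Under \emph{full information} the learner sees $\ell_t$. Under \emph{semi-bandit} feedback it
sees $\ell_{t,i}$ only for those $i$ with $V_{t,i}=1$.
\end{enumerate}
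\end{minipage}}
\caption{Learning with hidden stochastic decision sets and one oracle call per round.}
\label{fig:protocol}
\end{figure}

A third scheme, \emph{restricted} feedback~\cite{NV}, reveals the losses of all components that occur
in some action of $\Sw_t$. We prove the main upper bound for semi-bandit feedback and the main lower
bound for restricted feedback, so both hold in both schemes.

A policy $\pi$ maps each decision set to one of its elements. As in~\cite{NV}, the regret is
\[
 R_T=\max_\pi\ \E\sum_{t=1}^T\bigl(V_t-\pi(\Sw_t)\bigr)^\top\ell_t .
\]
For $d\ge 2m$ and large $T$, the regret can be forced to be of order $m\sqrt{T\log(d/m)}$ under full
information and $\sqrt{mdT}$ under semi-bandit feedback, even on a fixed and known
set~\cite{KWK,ABL}.

Let $\F_{t-1}$ contain the first $t-1$ rounds and $\ell_t$, and write $\E_t=\E[\,\cdot\mid\F_{t-1}]$.
For the upper bounds we fix a maximizing policy $\pi$ and put $u=\E\,\pi(\Sw_1)$ and $x_t=\E_tV_t$. Then
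\begin{equation}\label{eq:regret}
 R_T=\E\sum_{t=1}^T\ell_t^\top(x_t-u).
\end{equation}
We write $\|\cdot\|$ and $\ip\cdot\cdot$ for the Euclidean norm and inner product, which for matrices
are the Frobenius ones. The vectors $Z,Z'$ are independent standard Gaussians in $\R^d$. For
$z\in\R^d$ let $\bar z=(1,z)\in\R^{d+1}$, and let $I_0=(0,I)\in\R^{d\times(d+1)}$. Our parameters are
\[
 \Lambda=\log(edT),\quad r^2=C_0(d+\Lambda),\quad \varepsilon=\frac1{32dr^3},\quad
 \beta=\varepsilon r^2,\quad W=1000\,dr^2\Lambda,\quad \lambda=\frac{8rW}{\varepsilon},
\]
where $C_0\ge1$ is an absolute constant fixed in Appendix~\ref{app:descent}. Note that
$\lambda d\Lambda=O(d^6\Lambda^5)$.

\section{Steering the oracle by tilting a Gaussian}\label{sec:steer}
By~\eqref{eq:regret}, a learner that could set $x_t$ at will could simply run mirror descent. Our
learner only sets $w_t$, and it does not know how the mean answer depends on the query. We therefore use
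a family of query distributions on which this dependence is linear.

A \emph{frame} is a matrix $F=(\mu,A)\in\R^{d\times(d+1)}$ with $\det A>0$, so that
$F\bar z=\mu+Az$. A \emph{tilt} is a vector $\phi=(1,\xi)$ with $\|\xi\|\le1/(2r)$. Let $\chi(z)=\bar z$
if $\|\bar z\|\le r$, and $\chi(z)=(1,0)$ otherwise. Then $\phi^\top\chi(z)\in[\frac12,\frac32]$. Given a
frame $F$ and a tilt $\phi_t$, the learner draws its query as follows.
\begin{enumerate}
\item Draw a fair coin $B_t\in\{0,1\}$ and independent standard Gaussian vectors $Z_t,Z_t'$.
\item If $B_t=0$, replace $Z_t$ by $-Z_t$ with probability $\frac32-\phi_t^\top\chi(Z_t)$.
\item Submit $w_t=F\bar Z_t+Z_t'$.
\end{enumerate}
Given $B_t=1$, the vector $Z_t$ is standard Gaussian. Given $B_t=0$, its density with respect to the
standard Gaussian is $2\phi_t^\top\chi(z)-1$. Its overall density is thus $\phi_t^\top\chi(z)$. Define
\begin{align*}
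 \widetilde V_t&=V_t-\sign(w_t)/T, &
 \widetilde x(w)&=\E\bigl[v(\Sw,w+Z')-\sign(w+Z')/T\bigr],\\
 \widehat X_t&=2B_t\widetilde V_t\,\chi(Z_t)^\top, &
 X^*_F&=\E\bigl[\widetilde x(F\bar Z)\,\chi(Z)^\top\bigr],
\end{align*}
where $\Sw\sim\Pw$. The small sign term will keep the frames bounded. By construction,
\begin{equation}\label{eq:linear}
 \E_t\widetilde V_t=X_F^*\phi_t,\qquad \E_t\widehat X_t=X_F^*,\qquad
 \|\widehat X_t\|\le4r\sqrt d,\qquad \|X^*_F\|\le2\sqrt d .
\end{equation}
The last bound is Bessel's inequality for each row, since the coordinates of $\chi(Z)$ are orthogonal in
$L^2$ and have norm at most one.

If the learner knew $(u,X_F^*)$, it would solve $X_F^*\phi=u$ and have almost no regret. Plugging in an
estimate of $X_F^*$ is not accurate enough, because errors of order $\mathrm{poly}(d)/\sqrt t$ add up to
$\mathrm{poly}(d)\sqrt T$. Instead, the learner keeps a \emph{guess} $(y,X)$ that leans towards pairs
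under which its past regret is large, and it solves $X\phi=y$. The following quantities test whether the
solution is a tilt:
\[
 \Gamma_F(y,X)=A^\top\bigl((y,0)-X\bigr)-I_0,\qquad
 h(\Gamma)=\|\Gamma\|-\beta\ip{I_0}{\Gamma}-\frac1{4r}.
\]
We have $h=\max_{\|U\|\le1}h_U$ for the affine functions
$h_U(\Gamma)=\ip{U-\beta I_0}{\Gamma}-\frac1{4r}$.

\begin{lemma}\label{lem:tilt}
If $h(\Gamma_F(y,X))\le0$, then there is a unique tilt $\phi$ with $X\phi=y$.
\end{lemma}
\begin{proof}
Write $\Gamma=\Gamma_F(y,X)=(b,D)$. Since $\beta\sqrt d\le1/32$, the assumption gives
$\|\Gamma\|\le1/(3r)$. For $\phi=(1,\xi)$ we have $A^\top(y-X\phi)=b+(I+D)\xi$. This vanishes exactly for
$\xi=-(I+D)^{-1}b$, and $\|\xi\|\le\frac32\cdot\frac1{3r}$.
\end{proof}

When the test fails, the learner changes the frame. We pay for these changes with the potential
\[
 \Phi(F)=\E\,G(F\bar Z)-\log\det A,\qquad
 G(w)=\E\Bigl[\bigl(u-v(\Sw,w+Z')\bigr)^\top(w+Z')+\tfrac1T\|w+Z'\|_1\Bigr].
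\]
The function $G$ is nonnegative, because no policy beats the oracle on the submitted weights. The
learner cannot evaluate $\Phi$. However, up to a truncation error, $\Gamma_F(u,X^*_F)$ equals
$A^\top\nabla\Phi(F)$. A guess that fails the test therefore claims that $\Phi$ can be decreased.

\begin{lemma}\label{lem:descent}
We have $\Phi(I_0)\le3d$, and $\Phi(F)\ge\|A\|/(4T)-d\Lambda$ for every frame. If
$\|A\|\le80(dT)^2$ and $\|U\|\le1$, then $F-\varepsilon AU$ is a frame and
\[
 \varepsilon\,h_U\bigl(\Gamma_F(u,X_F^*)\bigr)\le\Phi(F)-\Phi(F-\varepsilon AU)-\frac{\varepsilon}{8r}.
\]
\end{lemma}
The proof is in Appendix~\ref{app:descent}. The left side is affine in the unknown pair $(u,X_F^*)$, as
is the regret of a round. One online learner can thus account for both, and the term
$\varepsilon/(8r)$ becomes a fixed rebate for every change of frame.

\section{Algorithms and their analyses}
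Both algorithms run the same procedure, \Steer, on vectors $g_t\in[0,1]^d$ that stand in for the
losses. Each round is either \emph{regular} or a \emph{move}. The moves split the regular rounds into
\emph{epochs}, some of which may be empty. We write $K$ for the number of moves, so there are $K+1$
epochs. Set
\[
 p'=2+\log\frac dm,\qquad \frac1p+\frac1{p'}=1,\qquad \psi(y)=\frac{p'-1}2\|y\|_p^2,\qquad
 \eta=\frac{m^{1/p}}{d^{1/p'}}\sqrt{\frac{p'-1}T}.
\]
The function $\psi$ is $1$-strongly convex with respect to $\|\cdot\|_p$ (see~\cite{SS}). Since
$\|u\|_p\le m^{1/p}$,
\begin{equation}\label{eq:tuning}
 \frac{\psi(u)}\eta+\frac{\eta\,d^{2/p'}T}2\le e\,m\sqrt{T\log(ed/m)}\le e\sqrt{mdT}.
\end{equation}

\Steer{} starts from the frame $I_0$. In round $t$, let $F=(\mu,A)$ be the current frame, let $t_0$ be
the first round after the latest move ($t_0=1$ if there was none), and let $L_{t-1}$ be the sum of $g_s$
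over all regular rounds $s<t$. Define
\begin{align*}
 J_t^1(y)&=\psi(y)/\eta+y^\top(L_{t-1}-\lambda\mu),\\
 J_t^2(X)&=\tfrac12\|X\|^2+\sum_{s=t_0}^{t-1}\Bigl(\tfrac12\|X-\widehat X_s\|^2-g_s^\top X\phi_s\Bigr),\\
 J_t(y,X)&=J_t^1(y)+J_t^2(X)+\lambda\varepsilon\max\bigl\{0,h(\Gamma_F(y,X))\bigr\}.
\end{align*}
The guess $(y_t,X_t)$ minimizes the strongly convex function $J_t$ over $y\in\R^d$ and
$\|X\|\le2\sqrt d$. Let $\Gamma_t=\Gamma_F(y_t,X_t)$.
\begin{itemize}
\item If $h(\Gamma_t)\le0$, the round is regular. Take the tilt $\phi_t$ with $X_t\phi_t=y_t$, query as
in Section~\ref{sec:steer}, and receive $g_t$.
\item If $h(\Gamma_t)>0$, the round is a move. Submit any query, ignore the feedback, and replace $F$ by
$F-\varepsilon A\Gamma_t/\|\Gamma_t\|$.
\end{itemize}
Apart from the oracle call, a round consists of one convex program in $O(d^2)$ variables and one linear
system. Neither involves the decision sets. We assume that both are solved exactly. The type of round
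$t$, the frame and the tilt are $\F_{t-1}$-measurable.

\begin{lemma}\label{lem:steer}
For any adaptively chosen vectors $g_t\in[0,1]^d$, which may depend on $\phi_t$,
\[
 \E\sum_{t\ \mathrm{regular}}g_t^\top(x_t-u)\le e\,m\sqrt{T\log(ed/m)}+5\lambda d\Lambda-0.95\,W\,\E K .
\]
\end{lemma}
The proof is in Appendix~\ref{app:steer}. The guessed regret $g_t^\top(X_t\phi_t-y_t)$ is zero in every
regular round, so only the error of guessing remains. Guessing $u$ costs the first term. Guessing
$X_F^*$ costs $O(dr^2\Lambda)$ per epoch, because the least-squares terms add curvature in every round.
The rebate covers this and leaves a surplus, so we never need to bound $K$.

\subsection{Algorithm for full information}
Here we run \Steer{} with $g_t=\ell_t$.

\begin{theorem}\label{thm:full}
Under full information, for every $\Pw$ and every adaptive adversary, \Steer{} satisfies
\[
 R_T\le e\,m\sqrt{T\log(ed/m)}+O\bigl(d^6\log^5(edT)\bigr).
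\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:steer} to~\eqref{eq:regret}. Each move adds at most $m\le0.95W$.
\end{proof}

\subsection{Algorithm for semi-bandit feedback}\label{sec:semi}
The probabilities $x_{t,i}$ are unknown, and we cannot resample the oracle to estimate them. Within an
epoch, however, the indicator $O_{t,i}=B_tV_{t,i}$ has a constant conditional mean $q$. The wait until
it next equals one is therefore geometric with mean $1/q$, and CAT applies. We do not pass the resulting
unbounded estimates to \Steer. We keep them in a backlog and release at most one unit per round.

\SteerCat{} runs \Steer{} and chooses $g_{t,i}\in\{0,1\}$ after $\phi_t$ and before the query. It treats
the components separately, so we fix $i$ and drop it from the notation. A regular round with $O_t=1$ is
an \emph{observation}. In such a round the learner sees the residual $e_t=\ell_t-g_t\in[-1,1]$.

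\paragraph{Warm-up.} In each epoch, set $g_t=0$ until $n_0=\lceil216\Lambda^2\rceil$ observations have
been made. Let $\hat q$ be $n_0$ divided by the number of rounds this took, and let
$M=\lceil2\Lambda/\hat q\rceil$. The remaining rounds of the epoch are \emph{active}.

\paragraph{Predicting $x_t$.} Let
$\Theta=\{(\theta_0,\theta')\in\R\times\R^d:\hat q\le\theta_0\le4\hat q,\ \|\theta'\|\le r\theta_0\}$.
Starting anywhere in $\Theta$, run projected online gradient descent on the functions
\[
 f_t(\theta)=-O_te_t\,\phi_t^\top\theta+\tfrac12\|\theta-2O_t\chi(Z_t)\|^2,
\]
with step size $1/n$ in the $n$th active round of the epoch. If $\theta_t$ is the iterate at the start of
round $t$, the prediction is $\hat x_t=\phi_t^\top\theta_t\in[\hat q/2,6\hat q]$.

\paragraph{The backlog.} The backlog starts at $H_1=\sqrt{dT/m}$ and is carried from one epoch to the
next. In each epoch it stays unchanged up to and including the first active observation. After that,
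\[
 H_t=H_s+e_s\min\{t-s,M\},
\]
where $s<t$ is the latest observation. If $s$ is the last active observation of the epoch, the value
carried to the next epoch is $H_s+M\min\{e_s,0\}$. In an active round we set
\[
 g_t=\mathbf 1\bigl\{H_t>\sqrt{T/\hat x_t}\bigr\}.
\]

\begin{lemma}\label{lem:cat}
The vectors $g_t\in\{0,1\}^d$ of \SteerCat{} satisfy
\[
 \E\sum_{t\ \mathrm{regular}}(\ell_t-g_t)^\top(x_t-u)\le169\sqrt{mdT}+0.9\,W\,\E[K+1].
\]
\end{lemma}
The proof is in Appendix~\ref{app:cat}. The backlog is never restarted, which is why the first term does
not grow with $K$. We can now prove our main result.

\begin{theorem}\label{thm:semi}
Under semi-bandit feedback, for every $\Pw$ and every adaptive adversary, \SteerCat{} satisfies
\[
 R_T\le172\sqrt{mdT}+O\bigl(d^6\log^5(edT)\bigr).
\]
\end{theorem}
\begin{proof}
Add the bounds of Lemmas~\ref{lem:steer} and~\ref{lem:cat}, and charge $m$ for each move. The
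coefficient of $\E K$ is $m-0.05W\le0$. By~\eqref{eq:regret} and~\eqref{eq:tuning},
$R_T\le(169+e)\sqrt{mdT}+5\lambda d\Lambda+W$.
\end{proof}

\subsection{A lower bound for short horizons}
We now show that an additive term is necessary, even for stronger learners. A learner is
\emph{$(k,Q)$-limited} if it accesses $\Sw_t$ only in round $t$, through at most $k$ successive batches of
at most $Q$ oracle calls, and plays one of the answers. The queries of a batch may depend on everything
seen before that batch. The learner may randomize and has unlimited computation.
Figure~\ref{fig:protocol} is the case $k=Q=1$. FPL with geometric resampling~\cite{NB} has $k=1$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds for every $(k,Q)$-limited learner.
\begin{enumerate}
\item[(a)] Let $\bar T=mT/d$. If $k\le\bar T$ and $m\ge C(k\bar T)^{5/2}\log(2mQ)$, then some environment
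forces $R_T\ge c\,(\bar T/k)^{1/4}\sqrt{mdT}$ under restricted feedback.
\item[(b)] If $k\le T$ and $m\ge C(kT)^{5/2}\log(2mQ)$, then some fixed decision set and some loss
sequence fixed in advance force $R_T\ge c\,(T/k)^{1/4}m\sqrt T$ under full information.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:lower}. The decision set is a chain of Hamming balls with decreasing
radii. A batch of calls reaches at most one new ball, and in every round all balls reached so far are
worse than the last one. For $k=1$, the exponent $3/4$ of $T$ equals that of online
Frank--Wolfe~\cite{HK}. Taking the largest admissible $T$ gives the following.

\begin{corollary}
Let $m$ be large and let $k=1$, with $Q$ polynomial in $m$. In each of the three feedback schemes, there
is a horizon at which the worst-case regret of every such learner is
$\Omega((m/\log m)^{1/10})$ times the leading term of Theorem~\ref{thm:full} (full information) or
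Theorem~\ref{thm:semi} (the other two schemes).
\end{corollary}

Our bounds do not determine the size of the additive term. For $m=d$, Theorem~\ref{thm:lower} shows that
it is at least $d^{13/10}$ up to logarithms, while our upper bound is $d^6$. We have not optimized the
latter, and in its present form it is too large to be of practical use. Finding the horizon at which one
call per round begins to suffice remains open.

\appendix

\section{Proof of Lemma~\ref{lem:descent}}\label{app:descent}
\paragraph{Properties of $G$.}
For fixed $\Sw$, the function $G_\Sw(w)=u^\top w-\min_{v\in\Sw}v^\top w+\|w\|_1/T$ is convex. Almost
everywhere its gradient is $u-v(\Sw,w)+\sign(w)/T\in[-2,2]^d$. Hence $G(w)=\E\,G_\Sw(w+Z')$ is smooth
and convex, with
\[
 \nabla G(w)=u-\widetilde x(w),\qquad
 0\preceq\nabla^2G(w)=\E\bigl[\nabla G_\Sw(w+Z')Z'^\top\bigr]\preceq2\sqrt d\,I .
\]
Since $u^\top w=\E\,\pi(\Sw)^\top w\ge\E\min_{v\in\Sw}v^\top w$ for all $w$, we also have
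$\|w\|_1/T\le G(w)\le2\,\E\|w+Z'\|_1$.

It follows that $\Phi(I_0)\le2\,\E\|Z+Z'\|_1\le3d$. Let $\alpha_i$ be the norm of the $i$th row of $A$.
Then $\E|(F\bar Z)_i|\ge\sqrt{2/\pi}\,\alpha_i\ge\frac34\alpha_i$, and Hadamard's inequality gives
\[
 \Phi(F)\ge\sum_i\frac{\alpha_i}{4T}+\sum_i\Bigl(\frac{\alpha_i}{2T}-\log\alpha_i\Bigr)
 \ge\frac{\|A\|}{4T}-d\log(2T)\ge\frac{\|A\|}{4T}-d\Lambda .
\]

\paragraph{Choice of $C_0$.}
Let $\tau=\E[\|\bar Z\|^2\II{\|\bar Z\|>r}]$. From $\E e^{\|Z\|^2/4}=2^{d/2}$ we get
$\tau\le11\cdot2^{d/2}e^{-r^2/8}$. We may thus fix $C_0$ so that, for all $d$ and $T$,
\begin{equation}\label{eq:tail}
 5\sqrt d\,\bigl(80(dT)^2\bigr)^2\,\tau\le\frac1{16r}.
\end{equation}

\paragraph{Second-order expansion.}
Write $U=(a,D)$, and define
\[
 f(z)=G(F\bar z),\qquad \omega(s)=\E f(Z-sU\bar Z),\qquad
 \Gamma^\circ=\E[\nabla f(Z)\bar Z^\top]-I_0 .
\]
Then $\omega'(0)=-\ip U{\Gamma^\circ+I_0}$. Gaussian integration by parts gives
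$\E\tr\nabla^2f(Z)=d+\ip{I_0}{\Gamma^\circ}$. Since $0\preceq\nabla^2f\preceq2\sqrt d\|A\|^2I$,
\[
 \omega''(s)=\E\bigl[(U\bar Z)^\top\nabla^2f(Z-sU\bar Z)\,U\bar Z\bigr]
 \le r^2\,\E\bigl[\tr\nabla^2f(Z-sU\bar Z)\,\II{\|\bar Z\|\le r}\bigr]+2\sqrt d\|A\|^2\tau .
\]
For $0\le s\le\varepsilon$, substitute $z'=z-sU\bar z$ in the last expectation. The Jacobian is
$\det(I-sD)\ge(1-s)^d\ge e^{-2sr^2}$. On $\|\bar z\|\le r$ we have $\|z'\|^2-\|z\|^2\le3sr^2$. So on the
image of this region, the density of $z'$ is at most $e^{3.5sr^2}\le2$ times the standard Gaussian
density. As the integrand is nonnegative,
\[
 \omega''(s)\le2r^2\bigl(d+\ip{I_0}{\Gamma^\circ}\bigr)+2\sqrt d\|A\|^2\tau .
\]
The square part of $F-\varepsilon AU$ is $A(I-\varepsilon D)$, which has positive determinant. Since
$|\tr D^j|\le1$ for $j\ge2$,
\[
 -\log\det(I-\varepsilon D)=\sum_{j\ge1}\frac{\varepsilon^j\tr D^j}j\le\varepsilon\ip U{I_0}+\varepsilon^2 .
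\]
Taylor's theorem for $\omega$, together with $\beta=\varepsilon r^2$, now yields
\[
 \Phi(F)-\Phi(F-\varepsilon AU)\ge
 \varepsilon\Bigl(\ip{U-\beta I_0}{\Gamma^\circ}-\beta d-\varepsilon-\varepsilon\sqrt d\|A\|^2\tau\Bigr).
\]

\paragraph{Truncation.}
Let $\Gamma^*=\Gamma_F(u,X_F^*)$. The difference
$\Gamma^*-\Gamma^\circ=A^\top\E[\widetilde x(F\bar Z)(\bar Z-\chi(Z))^\top]$ has norm at most
$2\sqrt d\|A\|\tau$, and $\|U-\beta I_0\|\le2$. By~\eqref{eq:tail} and $\beta d+\varepsilon\le1/(16r)$, the
bracket above is at least $\ip{U-\beta I_0}{\Gamma^*}-\frac1{8r}=h_U(\Gamma^*)+\frac1{8r}$. \qed

\section{Proof of Lemma~\ref{lem:steer}}\label{app:steer}
Let $F_t=(\mu_t,A_t)$ be the frame at the start of round $t\le T+1$. Write $X_t^*=X^*_{F_t}$ and
$\Gamma_t^*=\Gamma_{F_t}(u,X_t^*)$. Call $F_t$ \emph{bounded} if $\|A_t\|\le80(dT)^2$. We track
\[
 \Pi_t=J_t^1(u)+J_t^2(X_t^*)-\min J_t+\lambda\Phi(F_t).
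\]
By~\eqref{eq:linear}, the pair $(u,X_t^*)$ is feasible for $J_t$. Since $J_1\ge0$, we have
$\Pi_1\le\psi(u)/\eta+2d+3\lambda d$.

\paragraph{Regular rounds.}
Let $t$ be the $n$th round of its epoch. Then $J_{t+1}=J_t+c_t$, where
\[
 c_t(y,X)=g_t^\top(y-X\phi_t)+\tfrac12\|X-\widehat X_t\|^2 .
\]
Strong convexity gives $J_t(y,X)\ge\min J_t+\frac1{2\eta}\|y-y_t\|_p^2+\frac n2\|X-X_t\|^2$. At
$(y_t,X_t)$, the gradient of $c_t$ in $y$ is $g_t$, with $\|g_t\|_{p'}\le d^{1/p'}$. Its gradient in $X$
is $X_t-\widehat X_t-g_t\phi_t^\top$, of norm at most $8r\sqrt d$. Bounding $c_t$ below by its tangent and
minimizing, we get
\[
 \min J_{t+1}\ge\min J_t+c_t(y_t,X_t)-\frac{\eta\,d^{2/p'}}2-\frac{32dr^2}n .
\]
Let $\zeta_t=\frac12\|X_t^*-\widehat X_t\|^2-\frac12\|X_t-\widehat X_t\|^2$. Since $y_t=X_t\phi_t$,
\begin{equation}\label{eq:regular}
 \Pi_{t+1}-\Pi_t\le g_t^\top(u-X_t^*\phi_t)+\zeta_t+\frac{\eta\,d^{2/p'}}2+\frac{32dr^2}n .
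\end{equation}
By~\eqref{eq:linear}, the first term is at most $2d$, we have $|\zeta_t|\le18dr^2$, and
$\E_t\zeta_t=-\frac12\|X_t-X_t^*\|^2\le0$.

\paragraph{Moves.}
Suppose that $t$ is a move and $F_t$ is bounded. As $h(0)<0$, we have $\Gamma_t\ne0$. Write
$U=(a,D)=\Gamma_t/\|\Gamma_t\|$. At $\Gamma_t$, the function $\max\{0,h\}$ is differentiable, with the same
value and gradient as $h_U$. Replacing it by $h_U$ in $J_t$ therefore preserves the optimality
conditions and the minimum. Moreover,
\[
 h_U\bigl(\Gamma_{F_t}(y,X_t^*)\bigr)=h_U(\Gamma_t^*)+(y-u)^\top A_ta,\qquad
 J^1_{t+1}(y)=J_t^1(y)+\lambda\varepsilon\,y^\top A_ta .
\]
Fixing $X=X_t^*$ in the modified problem gives
\[
 \min J_t\le\min J^1_{t+1}-\lambda\varepsilon\,u^\top A_ta+J_t^2(X_t^*)+\lambda\varepsilon\,h_U(\Gamma_t^*).
\]
In the new epoch $J^2_{t+1}(X)=\frac12\|X\|^2$. Thus $\min J_{t+1}\ge\min J^1_{t+1}$ and
$J^2_{t+1}(X^*_{t+1})\le2d$. With Lemma~\ref{lem:descent} and $\lambda\varepsilon/(8r)=W$, we obtain
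\begin{equation}\label{eq:move}
 \Pi_{t+1}-\Pi_t\le2d+\lambda\bigl(\varepsilon h_U(\Gamma_t^*)+\Phi(F_{t+1})-\Phi(F_t)\bigr)\le2d-W .
\end{equation}

\paragraph{A lower bound on $\Pi_t$.}
Let $F_t$ be bounded. From $\min J_t\le J_t(u,X_t^*)$ we get
$\Pi_t/\lambda\ge\Phi(F_t)-\varepsilon\max\{0,h(\Gamma_t^*)\}$. This is at least
$\Phi(F_t-\varepsilon A_tU)$ for some $\|U\|\le1$. Indeed, take $U=0$ if $h(\Gamma_t^*)\le0$, and otherwise
apply Lemma~\ref{lem:descent} with $U=\Gamma_t^*/\|\Gamma_t^*\|$. The square part of this frame has norm
at least $\|A_t\|/2$, so
\begin{equation}\label{eq:floor}
 \Pi_t\ge\lambda\Bigl(\frac{\|A_t\|}{8T}-d\Lambda\Bigr).
\end{equation}

\paragraph{All frames are bounded.}
The first frame is bounded. If $F_1,\dots,F_t$ are bounded, then \eqref{eq:tuning},
\eqref{eq:regular} and~\eqref{eq:move} give
\[
 \Pi_t\le3d\sqrt T+2d+3\lambda d+52dr^2T\le4\lambda dT .
\]
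By~\eqref{eq:floor} and $\Lambda\le dT$, we get $\|A_t\|\le40(dT)^2$. Since $\|A_{t+1}\|\le2\|A_t\|$, the
frame $F_{t+1}$ is bounded too.

\paragraph{Conclusion.}
Sum \eqref{eq:regular} and~\eqref{eq:move} over all rounds. Use $\sum_{n\le T}1/n\le\Lambda$ in each epoch
and $\Pi_{T+1}\ge-\lambda d\Lambda$, and take expectations:
\[
 \E\sum_{t\ \mathrm{regular}}g_t^\top(X_t^*\phi_t-u)\le e\,m\sqrt{T\log(ed/m)}+4\lambda d\Lambda
 +34dr^2\Lambda\,\E[K+1]-W\,\E K .
\]
By~\eqref{eq:linear}, $\|x_t-X_t^*\phi_t\|_1\le d/T$ in regular rounds. The claim follows from
$34dr^2\Lambda\le0.05W$ and $d+0.05W\le\lambda d\Lambda$. \qed

\section{Proof of Lemma~\ref{lem:cat}}\label{app:cat}
Fix a component $i$ and drop it from the notation. For an epoch with frame $F$, let
\[
 \theta^*=\E\bigl[v_i(\Sw,F\bar Z+Z')\,\chi(Z)\bigr],
\]
and let $2q$ be the first coordinate of $\theta^*$. In every round of the epoch,
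\[
 \E_tO_t=q,\qquad \E_t[2O_t\chi(Z_t)]=\theta^*,\qquad x_t=\phi_t^\top\theta^*\in[q,3q].
\]
The quantities $e_t$ and $\hat x_t$ are $\F_{t-1}$-measurable. For the analysis, extend the sequence
$(O_t)$ of each epoch beyond the end of that epoch by independent coins of bias $q$. Given the past at
the start of the epoch, the extended sequence is i.i.d. Let $N_t\ge1$ be the wait from round $t$ to the
next one in this sequence. Given $\F_{t-1}$ and $O_t$, it is geometric with parameter $q$. We treat the
horizon as the end of an epoch.

\paragraph{Warm-up rounds.}
Call a completed warm-up \emph{bad} if $\hat q\notin[q/2,2q]$. By the Chernoff bounds, each warm-up is
bad with probability at most $2e^{-n_0/8}\le T^{-2}$. At most $T$ warm-ups are begun, and a round
contributes at most one to $\sum_t(x_t-u)e_t$. So the rounds after the first bad warm-up contribute at
most one in expectation. We stop all sums below at that time. In particular, $\hat q\in[q/2,2q]$ in all
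active rounds that we consider.

In a warm-up round $g_t=0$, so $(x_t-u)e_t\le x_t\le3\,\E_tO_t$. These rounds contribute at most
$3n_0\,\E[K+1]\le651\Lambda^2\,\E[K+1]$. In active rounds we split
$x_t-u=(x_t-\hat x_t)+(\hat x_t-u)$.

\paragraph{The prediction error.}
We have $\theta^*\in\Theta$. For $1$-strongly convex functions, projected gradient descent with steps
$1/n$ has regret at most $\sum_n\|\nabla_n\|^2/(2n)$ against any point of the domain, where $\nabla_n$ is
the gradient at the $n$th iterate~\cite{HAK}. Here
\[
 \E_t\bigl[f_t(\theta_t)-f_t(\theta^*)\bigr]=q\,e_t(x_t-\hat x_t)+\tfrac12\|\theta_t-\theta^*\|^2 .
\]
Also $\|\theta_t\|\le16rq$, so $\|\nabla f_t(\theta_t)\|\le4rO_t+16rq$ and
$\E_t\|\nabla f_t(\theta_t)\|^2\le400r^2q$. Divide the regret bound of each epoch by its value of $q$,
which is determined at the start of the epoch. Summing and taking expectations gives
\begin{equation}\label{eq:prediction}
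 \E\sum_{t\ \mathrm{active}}(x_t-\hat x_t)e_t\le200r^2\Lambda\,\E[K+1].
\end{equation}

\paragraph{The backlog.}
Let $\kappa_t=\sqrt{T/\hat x_t}$. From $M\le3\Lambda/\hat q$, $\hat x_t\le6\hat q$ and $T\hat q\ge n_0$ we get
\begin{equation}\label{eq:cap}
 \hat x_tM\le18\Lambda,\qquad \kappa_t\ge\frac{\sqrt{n_0/6}}{\hat q}\ge2M .
\end{equation}
For an active observation $t$, let $z_t$ be the total change in the backlog that it causes, and let
$\tilde z_t=e_t\min\{N_t,M\}$. Then $z_t=\tilde z_t$, except at the last active observation of an epoch.
There $z_t=M\min\{e_t,0\}$ and $z_t\le\tilde z_t\le z_t+M$. In all cases $|z_t|\le M$.

By the choice of $g_t$, either $H_t>\kappa_t$ and $z_t\le0$, or $H_t\le\kappa_t$ and $z_t\ge0$.
With~\eqref{eq:cap}, this shows that the backlog stays positive. The map
$H\mapsto T/(H+z)-T/H$ is nonincreasing for $z\le0$ and nondecreasing for $z\ge0$. So in both cases
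\[
 \frac T{H_t+z_t}-\frac T{H_t}\le\frac T{\kappa_t+z_t}-\frac T{\kappa_t}
 \le-\hat x_tz_t+\frac{2\hat x_tz_t^2}{\kappa_t}.
\]
The left side telescopes over the active observations of all epochs, and its sum is at least $-T/H_1$.
Positivity also gives $\sum_tz_t\ge-H_1$. Hence
\[
 \sum_t(\hat x_t-u)z_t\le\frac T{H_1}+uH_1+\sum_t\frac{2\hat x_tz_t^2}{\kappa_t},
\]
with sums over active observations. At the last one of an epoch, \eqref{eq:cap} and $u\ge0$ give
$(\hat x_t-u)(\tilde z_t-z_t)\le18\Lambda$ and $2\hat x_tz_t^2/\kappa_t\le18\Lambda$. Therefore
\[
 \sum_{t\ \mathrm{active}}O_t(\hat x_t-u)\tilde z_t\le\frac T{H_1}+uH_1
 +\frac2{\sqrt T}\sum_{t\ \mathrm{active}}O_t\hat x_t^{3/2}N_t^2+36\Lambda(K+1).
\]
Now $\E_t[O_t\tilde z_t]=e_t(1-(1-q)^M)$, where $(1-q)^M\le e^{-\Lambda}\le1/T$, and $|\hat x_t-u|\le6$.
Also $\E_t[O_tN_t^2]\le2/q$, $\hat x_t\le12q$ and $q\le x_t$. Since $4\cdot12^{3/2}<167$,
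\begin{equation}\label{eq:backlog}
 \E\sum_{t\ \mathrm{active}}(\hat x_t-u)e_t\le\frac T{H_1}+uH_1
 +\frac{167}{\sqrt T}\,\E\sum_{t=1}^T\sqrt{x_t}+36\Lambda\,\E[K+1]+6 .
\end{equation}

\paragraph{Summing over components.}
Add the warm-up terms, \eqref{eq:prediction} and~\eqref{eq:backlog}, and sum over $i$. We have
$\sum_iu_i\le m$, $\sum_i\sqrt{x_{t,i}}\le\sqrt{md}$ and $dT/H_1+mH_1=2\sqrt{mdT}$. The main terms thus
total at most $169\sqrt{mdT}$. Since $1\le\Lambda\le r^2$, the others total at most
$900\,dr^2\Lambda\,\E[K+1]=0.9\,W\,\E[K+1]$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We prove (a) and obtain (b) at the end. Set
\[
 b=\lfloor d/m\rfloor,\quad n=2\lfloor m/2\rfloor,\quad a=\bigl\lfloor\sqrt{T/(bk)}\bigr\rfloor,\quad
 P=ak,\quad\delta=\frac1{3\sqrt P},\quad\Delta=\Bigl\lfloor\frac n{96P^{5/2}}\Bigr\rfloor .
\]
Since $\bar T\le T/b\le2\bar T$, we have $a\ge1$ and $P^2\le2k\bar T$. For large enough $C$, the
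assumption on $m$ gives $\Delta\ge1$ and
\begin{equation}\label{eq:params}
 (P^2+1)\Delta\le\frac{n\delta}{16},\qquad 2nQP^4e^{-\Delta^2/(2n)}\le\frac\delta{64}.
\end{equation}
Take $b$ disjoint blocks of $n$ components. Each block carries an independent copy of the random
decision set built below, and $\Pw$ is uniform over these $b$ sets. A similar splitting into blocks is
used in~\cite[Appendix~D]{NV}. The learner may be told which block is awake. We measure the time of a
block by its awakenings $t=1,2,\dots$. Its $t$th awakening contains its batches $k(t-1)+1,\dots,kt$.

\paragraph{The decision set of a block.}
Split the indices $s=1,\dots,P^2$ into $P$ consecutive \emph{phases} of length $P$. A phase corresponds
to the batches of $a$ awakenings. Add a last index $s_*=P^2+1$ and assign it to phase $P$. Draw
independent uniform vectors $\nu_1,\dots,\nu_P\in\{\pm1\}^{n/2}$. For an index $s$ in phase $j$, define
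$\sigma_s\in\{\pm1\}^n$ as follows.
\begin{itemize}
\item In the first half of the block, $\sigma_{s,i}$ is the majority of $\nu_{1,i},\dots,\nu_{j,i}$ and
of $2P+1-j$ fresh uniform signs.
\item In the second half, $\sigma_{s,i}$ is a fresh uniform sign.
\end{itemize}
Let $c_s=(\mathbf 1+\sigma_s)/2$, and let $\mathcal B_s\subseteq\{0,1\}^n$ be the Hamming ball with center
$c_s$ and radius $\rho_s=(s_*-s)\Delta$. The decision set is $\bigcup_{s\le s_*}\mathcal B_s$. Ties are broken
in favor of the smallest index $s$, and then lexicographically. The comparator plays $c_{s_*}$.

\paragraph{The losses of a block.}
For an awakening $t\le aP$ in phase $j$, let $\ell_t=(\mathbf 1+\gamma_t)/2$. Here $\gamma_t=-\nu_j$ on
the first half. On the second half, $\gamma_{t,i}$ is the sign of the sum of $\sigma_{s,i}$ over the
indices $s\le kt$ of phase $j$, with $\sign(0)=0$. After $aP$ awakenings the losses are zero. In every
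round of the game, the adversary gives each block the losses of its next awakening. This uses only
earlier rounds, and restricted feedback does not reveal these losses until the block wakes up.

We now fix a block. We condition on the order in which the blocks wake up, on the other blocks, and on
the learner's random seed.

\paragraph{Early balls are bad.}
For $l$ independent uniform signs with sum $\Sigma$, the correlation of any one of them with
$\sign\Sigma$ is $\E|\Sigma|/l\ge1/\sqrt{3l}$. This follows from H\"older's inequality and
$\E\Sigma^4\le3l^2$. The bound is at least $\delta$ for $l\le3P$. Let $t\le aP$ be in phase $j$ and let
$s\le kt$. All signs are symmetric, so
\[
 \E\,\ell_t^\top(c_s-c_{s_*})=\tfrac14\,\E\,\gamma_t^\top(\sigma_s-\sigma_{s_*}).
\]
If $s$ lies in an earlier phase, then $\sigma_s$ is independent of $\gamma_t$. Each coordinate of the
first half then contributes at least $\delta/4$, and the second half contributes zero. If $s$ lies in
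phase $j$, the first half contributes zero, and each coordinate of the second half contributes at least
$\delta/4$. The expectation is thus at least $n\delta/8$.

The coordinates are independent. By Hoeffding's inequality, outside an event of probability
$P^4e^{-\Delta^2/(2n)}$ we have $\ell_t^\top(c_s-c_{s_*})\ge n\delta/8-\Delta$ for all such $t$ and $s$.
Since $\rho_s\le P^2\Delta$, \eqref{eq:params} then gives
\begin{equation}\label{eq:gap}
 \ell_t^\top(v-c_{s_*})\ge\frac{n\delta}{16}\qquad
 \text{for all }t\le aP\text{ and }v\in\mathcal B_1\cup\dots\cup\mathcal B_{kt}.
\end{equation}

\paragraph{Batch $s$ does not get past ball $s$.}
For a query $w$, restricted to the block, let $v^\circ_i=\II{w_i<0}$. Order the coordinates so that
$|w|_{(1)}\ge\dots\ge|w|_{(n)}$, and put $|w|_{(n+1)}=0$. Let $D_s(l)$ count the disagreements between
$c_s$ and $v^\circ$ among the first $l$ coordinates in this order. The best point of $\mathcal B_s$ corrects
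the $\rho_s$ heaviest disagreements, so
\[
 \min_{v\in\mathcal B_s}w^\top(v-v^\circ)
 =\sum_{l=1}^n\bigl(|w|_{(l)}-|w|_{(l+1)}\bigr)\max\{0,D_s(l)-\rho_s\}.
\]
Consequently, the oracle answers from $\mathcal B_1\cup\dots\cup\mathcal B_s$ whenever
\begin{equation}\label{eq:hidden}
 D_s(l)-D_{s'}(l)\le\Delta\qquad\text{for all }l\le n\text{ and }s'>s.
\end{equation}

Consider a modified game in which each batch $s\le P^2$ is answered by optimizing over
$\mathcal B_1\cup\dots\cup\mathcal B_s$ only. If $s$ lies in phase $j$, the queries of batch $s$ in this game are
determined by $\sigma_1,\dots,\sigma_{s-1}$ and $\nu_1,\dots,\nu_j$. Given these vectors, $\sigma_s$ and
$\sigma_{s'}$ have the same mean for every $s'>s$. Indeed, in the first half, both are majorities of the
$j$ known signs and $2P+1-j$ uniform unknown ones. The pairs $(\sigma_{s,i},\sigma_{s',i})$ are also
conditionally independent over $i$. So $D_s(l)-D_{s'}(l)$ is a sum of at most $n$ independent centered
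variables in $[-1,1]$.

By Hoeffding's inequality and a union bound, \eqref{eq:hidden} holds for all queries of all these batches
outside an event of probability $nQP^4e^{-\Delta^2/(2n)}$. When it holds, induction over the batches shows
that the true and the modified games coincide through batch $P^2$. The action at awakening $t\le aP$ then
lies in $\mathcal B_1\cup\dots\cup\mathcal B_{kt}$.

\paragraph{Conclusion.}
By~\eqref{eq:params}, the two exceptional events have total probability at most $\delta/64$.
By~\eqref{eq:gap}, each of the first $aP$ awakenings contributes expected regret at least
\[
 \Bigl(1-\frac\delta{64}\Bigr)\frac{n\delta}{16}-\frac{n\delta}{64}\ge\frac{n\delta}{32},
\]
and later awakenings contribute zero. The number of awakenings of a block is binomial with mean $T/b$,
and $T/(4b)\le aP\le T/b$. A binomial variable reaches the integer part of its mean with probability at
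least $1/2$. Summing over the blocks, the expected regret is at least
\[
 b\cdot\frac{aP}2\cdot\frac{n\delta}{32}\ge\frac{nT}{768\sqrt P}
 \ge c\,\frac{mT}{(k\bar T)^{1/4}}=c\,(\bar T/k)^{1/4}\sqrt{mdT}.
\]
Some realization of the signs attains this average. It fixes $\Pw$, the adversary and the comparator
policy, which proves (a).

For (b), use one block, with $b=1$ and $T$ in place of $\bar T$, and give all other components zero loss.
The decision set is then fixed and the losses do not depend on the play. Full information reveals
nothing beyond restricted feedback, so the same argument applies. \qed

\end{document}
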